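\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Hedging over VC classes of trading rules in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Consider $d$ log prices that form an It\^o process with arbitrary drift and
nondegenerate covariance, and a class of rules that map current prices to
long-only portfolios. Suppose that the class has VC-type dimension $D$ and that
the investor may depart from the long-only portfolios by $\eta\in(0,1]$. We give
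a strategy whose regret to the best rule is, almost surely and at all times,
$O(\sqrt{dDV\ln(2d/\kappa\eta)})$. Here $V$ is the accumulated variance and
$\kappa$ is a known nondegeneracy constant. A variant has regret
$O(dD\ln(2d/\kappa\eta+V))$ in log wealth. Over classes of dimension $D$, the
first bound is optimal up to an absolute constant when
$\kappa\eta\le(2d)^{-C}$. For $\eta=0$ no finite bound is possible, even for
threshold rules on one instrument.
\end{abstract}

\section{Introduction}

This article is about competing, in continuous time, with the best member of an
infinite class of trading rules. We use the framework of Freund~\cite{Freund},
in which log prices are It\^o processes. He showed that the regret to the best of
$N$ instruments can be kept to order $\sqrt{V\ln N}$, where $V$ is the
accumulated variance, whatever the drift may be. He also proposed taking the
instruments to be an uncountable family of portfolios. For such a family his
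bound applies to the top $\epsilon$-quantile and not to the best member.

To see what separates the two, take one stock and the rules ``hold the stock when
its log price is below $y$''. A strong drift can keep the price between two
nearby thresholds for as long as it likes, so nearby rules can have very
different gains. By repeating this on smaller and smaller intervals, the market
can carry out a binary search for $y$. This is the Littlestone obstruction to
online learning~\cite{BPS}, and it persists in continuous time. We show that no
long-only strategy has a finite regret bound relative to these rules, even when
$V\le1$.

Our main result is that any positive amount of leverage removes the obstruction
for every class of finite VC dimension. Suppose that there are $d$ risky
instruments, that the class has dimension $D$, and that our portfolio may lie at
distance $\eta$ from the long-only portfolios. We assume that the covariance of
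the prices is nondegenerate, with a known constant $\kappa$. For $d=1$ this says
only that the volatility does not vanish. Then the regret to the best rule can be
bounded, at all times, by
\[
C\sqrt{dDV\ln K},\qquad K=\frac{2d}{\kappa\eta}.
\]
Thus the whole class behaves like $K^{dD}$ instruments. This bound is for the
linear gain used in~\cite{Freund}. For the logarithm of compounded wealth we get
$C\,dD\ln(K+V)$, a logarithmic bound of the kind that Cover proved for constant
portfolios~\cite{Cover,CO}. When $\kappa\eta\le(2d)^{-C}$ we prove a lower bound
that matches the first bound in all five parameters, and matches the second for a
range of $V$.

The idea is that a market which keeps fluctuating inside a set of small volume
can be exploited by a very small position. This position is minus the gradient of
a convex function whose curvature is concentrated on the set. We hold such
positions for the sets on which nearby rules disagree. Either the prices spend
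little time in these sets and the rules are interchangeable, or the small
positions pay for the difference. We ignore transaction costs and computation.

Later work on Freund's framework and algorithm includes~\cite{HLP,FHPQW}, which
treat finitely many experts. Universal portfolios for nonparametric classes in
continuous time are constructed in~\cite{CSW,ACLP}. Those results require smooth
rules, which excludes thresholds. In discrete time, VC classes are learnable if
each context is \emph{assumed} to have a bounded conditional
density~\cite{HRS,BDGR,BHS}. Our bounds resemble these, with leverage in place of
the density bound. Bhatt, Ryu and Kim~\cite{BRK} compete with portfolios selected
by a class of state functions of finite Natarajan dimension. They need stationary
side information that obeys a uniform law of large numbers, and they ask whether
such assumptions can be removed. Our theorem removes them when time is continuous
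and the side information is the price, at the cost of leverage and
nondegeneracy.

Two ingredients are adapted from earlier work. Lemma~\ref{lem:occ} is a pathwise
form of Krylov's estimate, whose classical proof also uses a convex solution of a
Monge--Amp\`ere equation~\cite{Krylov}. We use that solution to generate a
portfolio, as in~\cite{Fernholz,KR}. Chaining of exponential weights goes back
to~\cite{CL}, and a version on trees appears in~\cite{CGGG}. In addition,
chaining was combined with local time for ergodic scalar diffusions
in~\cite{VZ}, and the view that a trader can enforce regularity of prices is
developed by Vovk~\cite{Vovk}.

\section{Hedging over trading rules}

There are $d$ risky instruments and a numeraire. The vector of log prices
relative to the numeraire is an It\^o process
\[
dX_t=b(t)\,dt+\sigma(t)\,dW_t .
\]
Put $a=\sigma\sigma^{\top}$, $v=\max_i a_{ii}$ and $V_t=\int_0^t v$. The
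coefficients are progressively measurable, and $|b|$ and $v$ are almost surely
locally integrable. Our only further assumption is that for a known
$\kappa\in(0,1]$,
\begin{equation}\label{eq:nondeg}
(\det a(t))^{1/d}\ \ge\ \kappa\,v(t)\ >\ 0\qquad\text{for almost every }t.
\end{equation}
For $d=1$ we take $\kappa=1$. We write $|p|_a^2=p^{\top}ap$, so that
$|p|_a^2\le v|p|_1^2$. The letters $c$ and $C$ denote positive absolute
constants.

The long-only portfolios form the set
$\Delta=\{p\in\R^d:p\ge0,\ \sum_ip^i\le1\}$. The remaining weight is held in the
numeraire. A \emph{strategy} is a bounded predictable process $P$ in $\R^d$. It
has \emph{leverage $\eta$} if $P_t$ is always within $\ell_1$ distance $\eta$ of
$\Delta$. Its gain, quadratic variation and log wealth are
\[
G_t(P)=\int_0^tP\cdot dX,\qquad [P]_t=\int_0^t|P|_a^2,\qquad
L_t(P)=G_t(P)+\frac12\int_0^t\sum_iP^ia_{ii}-\frac12[P]_t .
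\]
We use $J$ for either $G$ or $L$. The strategies that we construct do not depend
on the law of $X$. Our lower bounds hold even for strategies that do.

A \emph{rule} is a Borel map $f:\R^d\to\Delta$. We identify it with the strategy
$f(Z_t)$, where $Z$ is an observed \emph{signal}. The main case is $Z=X$. More
generally, $Z-X$ may be any continuous adapted process of finite variation, and
$S_t$ denotes its variation on $[0,t]$ in the $\ell_\infty$ norm. For example,
$Z$ may be the log price minus its moving average or its running maximum. The
\emph{regret} of $P$ to $f$ is $J_t(f)-J_t(P)$.

A class $\F$ of rules has \emph{dimension at most $D$}, where $D\ge1$, if the
following holds. For every probability measure $\nu$ on $\R^d$ and every
$\delta\in(0,1]$, the class is covered by at most $(2/\delta)^D$ balls of radius
$\delta$ in the distance $\int|f-f'|_1\,d\nu$. By Haussler's
bound~\cite{Haussler}, the rules that switch between two given portfolios
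according to membership in a set, from a family of VC dimension $D_0\ge1$, have
dimension at most $CD_0$.

We use two standard facts about stochastic integrals. First, the variables
$\sup_{u\le t}|J_u(P)|$, for $|P|_1\le1$, are bounded in probability. Second, if
uniformly bounded strategies $P^n$ converge to $P$ in $\mathbb P\times dt$
measure on $[0,t]$, then $J(P^n)\to J(P)$ uniformly on $[0,t]$ in probability.

Let $Y^i$, $i=1,\dots,N$, be It\^o processes with the same local martingale parts
as $G(P^i)$. Put $\Phi=\lambda^{-1}\ln\sum_ie^{\lambda Y^i}$,
$w^i=e^{\lambda(Y^i-\Phi)}$ and $P=\sum_iw^iP^i$. It\^o's formula gives
\begin{equation}\label{eq:soft}
d\Phi=\sum_iw^i\,dY^i+\frac\lambda2\sum_iw^i|P^i-P|_a^2\,dt .
\end{equation}
From the definitions,
\begin{equation}\label{eq:concave}
dG(P)=\sum_iw^i\,dG(P^i),\qquad
dL(P)=\sum_iw^i\,dL(P^i)+\frac12\sum_iw^i|P^i-P|_a^2\,dt .
\end{equation}
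When $Y^i=J(P^i)$ we call $P$ the \emph{$J$-Hedge} of $P^1,\dots,P^N$. Its
guarantee is well known.

\begin{lemma}\label{lem:hedge}
The $L$-Hedge with $\lambda=1$ has regret at most $\ln N$ to each $P^i$. If
$|P^i|_1\le\rho$ for all $i$, the $G$-Hedge tuned to the horizon $T$ has regret
at most $\rho\sqrt{2T\ln N}$ to each $P^i$ while $V_t\le T$.
\end{lemma}

\begin{proof}
We have $\Phi_t\ge J_t(P^i)$ and $\Phi_0=\lambda^{-1}\ln N$. In the first case
$d\Phi=dL(P)$. In the second, $d\Phi\le dG(P)+\lambda\rho^2dV/2$, and for $N>1$
we take $\lambda=\rho^{-1}\sqrt{2\ln N/T}$.
\end{proof}

\section{ChainHedge}

ChainHedge is built from strategies of two kinds.

\paragraph{Tree strategies.}
Consider an infinite tree whose root has depth 1. Each node $A$ carries a rule
$f_A$ and has finitely many children, one of which also carries $f_A$. Fix
$\lambda>0$ and put $\lambda_k=4^{k-1}\lambda$.

Cut the tree at depth $M$. At that depth set $\Phi^A=J(f_A)$ and $P^A=f_A$. For a
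node $A$ of depth $k<M$, with $B$ running over its children, set
\begin{equation}\label{eq:tree}
Y^B=\Phi^B-\lambda_k[f_B-f_A],\quad
\Phi^A=\frac1{\lambda_k}\ln\sum_Be^{\lambda_kY^B},\quad
w^B=e^{\lambda_k(Y^B-\Phi^A)},\quad P^A=\sum_Bw^BP^B .
\end{equation}
Let $q^B$ be the product of the weights on the path from the root to $B$. Let
$U^{M,k}=\sum_Bq^Bf_B$, summed over the nodes of depth $k$. The \emph{tree
strategy} is $\lim_k\lim_MU^{M,k}$. Where this limit does not exist, it follows
the rule at the root. Its values lie in $\Delta$.

\paragraph{Occupation strategies.}
We quote the following case of the theorems of Brenier~\cite{Brenier} and
McCann~\cite[Theorem 4.4]{McCann}. The gradient in it transports the density
proportional to $g^d$ to the uniform distribution on an $\ell_1$ ball. The norm
$\|g\|_d$ is that of $L^d(\R^d)$.

\begin{theorem}[Brenier, McCann]\label{thm:brenier}
Let $g\ge0$ be a bounded Borel function with bounded support and $\|g\|_d>0$, and
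let $\rho>0$. There is a convex function $u$ on $\R^d$, with
$|\nabla u|_1\le\rho$, whose Hessian in the sense of Aleksandrov satisfies
\[
\det\nabla^2u=\frac{(2\rho)^d}{d!}\,\frac{g^d}{\|g\|_d^d}
\qquad\text{almost everywhere on }\{g>0\}.
\]
\end{theorem}

The \emph{occupation strategy} $o_{g,\rho}$ is $-\nabla u(Z_t)$. It is zero where
$u$ is not differentiable, and is identically zero if $\|g\|_d=0$.

\paragraph{An epoch.}
An epoch has parameters $T>0$ and $\eps\in(0,1]$. If $J=L$ we require
$\eps T\le1$. Put
\[
r=\frac{\kappa\eps^2}{10^6d},\qquad n=\Big\lceil D\ln\frac1r\Big\rceil,\qquad
H=dn,\qquad
\lambda=\begin{cases}\sqrt{H/T}&(J=G)\\1&(J=L),\end{cases}
\]
\[
s=\frac{100\,d}{\eps\lambda},\qquad \rho_k=\frac{3\lambda s}{\kappa}(4r)^k .
\]
Within an epoch, gains and variations are counted from its start.

The epoch consists of $n$ \emph{legs}. A leg ends when $V$ has grown by $T/n$, or
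when $Z$ is at $\ell_\infty$ distance $s$ from where the leg began. In the latter
case we call it an \emph{exit}. During leg $j$ the signal stays in the cube $Q_j$
of side $3s$ centered at the point of $s\mathbb Z^d$ nearest to its starting
value. Consecutive centers are within $2s$ of each other. So once $Q_1$ is known
there are at most $5^{dn}\le e^{2H}$ possible \emph{itineraries}
$\omega=(Q_1,\dots,Q_n)$. There are only countably many itineraries in all, so
the choices below can be fixed in advance.

For each itinerary let $\nu_\omega$ be the average of the uniform distributions
on its $n$ cubes. Use covers of radius $r^{2kd}$ in $L^1(\nu_\omega)$ to form
successively finer partitions $\A_1,\A_2,\dots$ of $\F$. The cells of $\A_k$ have
diameter at most $2r^{2kd}$. With $\A_0=\{\F\}$, each cell of $\A_{k-1}$ splits
into at most $(2r^{-2kd})^D\le e^{3kH}$ cells. Choose a rule $f_A$ in each cell
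$A$, and keep the same rule for the child that contains it. Each cell of $\A_1$
is now the root of a tree.

Let $B\in\A_{k+1}$ have parent $A$, where $k\ge1$, and put $h_B=|f_B-f_A|_1$.
Call $j$ \emph{good} for $B$ if the mean of $h_B$ over the cube $Q_j$ of $\omega$
is at most $2r^{kd}$. During leg $j$, the strategy $O^{\omega,B}$ plays
$o_{g,\rho_k}$ with $g=\lambda_kh_B^2\one_{Q_j}$ if $j$ is good, and plays zero
otherwise. It does so whether or not $\omega$ is the true itinerary.

During the epoch ChainHedge plays
\[
P=\bar P+O^0+\sum_{k\ge1}O^k ,
\]
where
\begin{itemize}
\item $\bar P$ is the $J$-Hedge, with horizon $T$, of the tree strategies of all
the itineraries;
\item $O^k$, for $k\ge1$, is the $G$-Hedge, with horizon $T$, of all the
$O^{\omega,B}$ with $B\in\A_{k+1}$;
\item $O^0$ is the $G$-Hedge of the $2d$ constant positions $\pm(\eps/2)e_i$,
with horizon $T/n$, restarted on each leg.
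\end{itemize}

\paragraph{The schedule.}
Let $K=2d/(\kappa\eta)$. Time is divided into phases. In each phase we run epochs
one after another, and interrupt the last one when the phase ends.

For $J=G$, phase $j\in\mathbb Z$ lasts while $2^j<V_t\le2^{j+1}$. It uses $T=2^j$
and $\eps=\eta$. For $J=L$, put $T_{-1}=0$ and $T_j=K^{2^j}$ for $j\ge0$. Phase
$j$ lasts while $T_{j-1}<V_t\le T_j$. It uses $T=T_j$ and $\eps=1/T_j\le\eta$.

\section{Analysis}

We first show that an occupation strategy earns the time that the signal spends
where $g$ is large. The drift does not enter the bound.

\begin{lemma}\label{lem:occ}
If $\|g\|_d\le\kappa\rho$, then almost surely, for all $t_1\le t_2$,
\[
\int_{t_1}^{t_2}g(Z)\,dV\le\int_{t_1}^{t_2}o_{g,\rho}\cdot dX
+\rho\,|Z_{t_2}-Z_{t_1}|_\infty+\rho\,(S_{t_2}-S_{t_1}).
\]
Moreover, $Z$ almost surely spends zero time in any given Borel set of Lebesgue
measure zero.
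\end{lemma}

\begin{proof}
Suppose that $\|g\|_d>0$. Since $d!\le d^d$, Theorem~\ref{thm:brenier} gives
$(\det\nabla^2u)^{1/d}\ge2g/(d\kappa)$ almost everywhere. Let $u_i$ and $g_i$ be
the convolutions of $u$ and $g$ with a standard mollifier of radius $1/i$.

The distributional Hessian of $u$ is its Aleksandrov Hessian plus a positive
semidefinite singular measure. The function $\det^{1/d}$ is concave and monotone
on positive semidefinite matrices. Therefore
$(\det\nabla^2u_i)^{1/d}\ge2g_i/(d\kappa)$ everywhere. By the
arithmetic-geometric mean inequality and~(\ref{eq:nondeg}),
\[
\tfrac12\operatorname{tr}(a\nabla^2u_i)\ge
\tfrac d2(\det a)^{1/d}(\det\nabla^2u_i)^{1/d}\ge v\,g_i .
\]
Apply It\^o's formula to $u_i(Z)$ and use $|\nabla u_i|_1\le\rho$. This gives
\begin{equation}\label{eq:mollified}
\int_{t_1}^{t_2}g_i(Z)\,dV\le-\int_{t_1}^{t_2}\nabla u_i(Z)\cdot dX
+\rho\,|Z_{t_2}-Z_{t_1}|_\infty+\rho\,(S_{t_2}-S_{t_1}).
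\end{equation}

Let $E$ be a bounded null set. For any $\rho>0$ we may take $g$ to be the
indicator of a sufficiently small open set containing $E$. Then $g_i\to1$ on $E$.
The right side of~(\ref{eq:mollified}) is $\rho$ times a variable that is bounded
in probability, uniformly in $i$ and $\rho$. Using Fatou's lemma and then letting
$\rho\to0$, we get $\int_0^t\one_E(Z)\,dV=0$ almost surely. As $v>0$, this proves
the second claim, and also the first when $\|g\|_d=0$.

For general $g$ we have $g_i\to g$ and $\nabla u_i\to\nabla u$ outside a null
set. By the second claim we may pass to the limit in~(\ref{eq:mollified}).
\end{proof}

Next we bound the regret of a tree strategy to a rule by the quadratic variations
along the branch that leads to it.

\begin{lemma}\label{lem:tree}
Suppose that each node of depth $k$ has at most $e^{H_k}$ children and that
$\Gamma=\sum_{k\ge1}H_k/\lambda_k$ is finite. Let $P$ be the tree strategy.
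Almost surely, for every path $A_1,\dots,A_l$ from the root and every $t$,
\[
J_t(f_{A_l})-J_t(P)\le\Gamma+\sum_{k<l}\lambda_k[f_{A_{k+1}}-f_{A_k}]_t .
\]
\end{lemma}

\begin{proof}
We begin with the tree cut at depth $M$. Put $\gamma^A=0$ at depth $M$, and at
depth $k<M$ put
\[
\gamma^A=\sum_Bw^B\Big(\frac{\lambda_{k+1}}4|P^B-f_B|_a^2+\gamma^B\Big).
\]
We claim that $\Phi^A$ has the same local martingale part as $J(P^A)$, and that
\begin{equation}\label{eq:invariant}
d\Phi^A\le dJ(P^A)-\Big(\frac{\lambda_k}2|P^A-f_A|_a^2+\gamma^A\Big)dt .
\end{equation}
This is clear at depth $M$. Suppose that it holds for the children of $A$. The
second-order term in~(\ref{eq:soft}) is
\begin{align*}
\frac{\lambda_k}2\sum_Bw^B|P^B-P^A|_a^2
&=\frac{\lambda_k}2\sum_Bw^B|P^B-f_A|_a^2-\frac{\lambda_k}2|P^A-f_A|_a^2\\
&\le\sum_Bw^B\Big(\frac{\lambda_{k+1}}4|P^B-f_B|_a^2
+\lambda_k|f_B-f_A|_a^2\Big)-\frac{\lambda_k}2|P^A-f_A|_a^2 .
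\end{align*}
The terms $\lambda_k|f_B-f_A|_a^2$ cancel against the corrections in $Y^B$. The
terms in $|P^B-f_B|_a^2$ use half of what the induction hypothesis supplies.
Finally, $\sum_Bw^BdJ(P^B)\le dJ(P^A)$ by~(\ref{eq:concave}). This proves the
claim.

Write $\Phi^{(M)}$ and $P^{(M)}$ for the values at the root. The
recursion~(\ref{eq:tree}) gives $\Phi^{(M)}_0\le\Gamma$ and $\Phi^A\ge Y^B$.
Continue the given path through the children that carry the same rule as $A_l$.
For $M\ge l$ we obtain
\begin{equation}\label{eq:finite}
J_t(f_{A_l})-\sum_{k<l}\lambda_k[f_{A_{k+1}}-f_{A_k}]_t
\le\Phi^{(M)}_t\le\Gamma+J_t(P^{(M)})-\int_0^t\gamma^{A_1}.
\end{equation}
It remains to show that $J(P^{(M)})\to J(P)$.

Each $\Phi^A$ increases with $M$, because every node has a child with the same
rule. By~(\ref{eq:finite}), $\sup_{u\le t}\Phi_u^{(M)}$ is bounded in
probability, so its increasing limit is finite. The inequality $Y^B\le\Phi^A$
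passes finiteness down the tree. Hence all the weights converge, and
$U^k=\lim_MU^{M,k}$ exists.

For $2\le k\le M$, unrolling $\gamma$ and applying Jensen's inequality gives
\[
\gamma^{A_1}\ge\frac{\lambda_k}4\sum_{B\text{ of depth }k}q^B|P^B-f_B|_a^2
\ge\frac{\lambda_k}4|P^{(M)}-U^{M,k}|_a^2 .
\]
By~(\ref{eq:finite}) with $l=1$, it follows that
$[P^{(M)}-U^{M,k}]_t\le4\zeta_M/\lambda_k$, where
\[
\zeta_M=\Gamma+J_t(P^{(M)})-J_t(f_{A_1}).
\]
The $\zeta_M$ are bounded in probability, so $\zeta=\liminf_M\zeta_M$ is finite
almost surely. We get $[U^k-U^{k+1}]_t^{1/2}\le4\sqrt{\zeta/\lambda_k}$, which is
summable in $k$. Since $a$ is nonsingular, $U^k$ converges to $P$ at almost every
time. Now
\[
[P^{(M)}-P]_t^{1/2}\le2\sqrt{\zeta_M/\lambda_k}+[U^{M,k}-U^k]_t^{1/2}
+[U^k-P]_t^{1/2}.
\]
Letting $M\to\infty$ and then $k\to\infty$ shows that the left side tends to zero
in probability. So $P^{(M)}\to P$ in measure, and $J(P^{(M)})\to J(P)$.
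\end{proof}

\begin{lemma}\label{lem:epoch}
During an epoch, $|P-\bar P|_1\le\eps$. For each $f\in\F$, almost surely
throughout the epoch,
\[
J_t(f)-J_t(P)\le\Big(20-\frac{50\,m_t}{n}\Big)\frac H\lambda+\eps S_t ,
\]
where $m_t$ is the number of exits so far.
\end{lemma}

\begin{proof}
Throughout the epoch $V_t\le T$. For both choices of $J$ we have $H\ge3$ and
\begin{equation}\label{eq:params}
\eps\sqrt{TH}\le\frac H\lambda,\qquad 20\,r\lambda T\le\frac H\lambda,\qquad
\eps ns=\frac{100H}\lambda .
\end{equation}
Since $\sum_{k\ge1}(k+2)(4r)^k\le20r$, we also have
\begin{equation}\label{eq:rho}
\sum_{k\ge1}(k+2)\rho_k\le\frac{60\lambda sr}\kappa\le\frac\eps{100}.
\end{equation}
As $|O^0|_1\le\eps/2$ and $|O^k|_1\le\rho_k$, the first claim follows.

Fix an itinerary $\omega$, and work up to the stopping time at which the true
itinerary first departs from it. Every time in the epoch is covered by some
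$\omega$. Let $A_k$ be the cell of $\A_k$ that contains $f$, and put
$f_k=f_{A_k}$. Then $f_k\to f$ almost everywhere on the cubes of $\omega$. By the
second claim of Lemma~\ref{lem:occ}, $J(f_k)\to J(f)$ in probability, uniformly
on bounded intervals up to this stopping time.

There are at most $e^{5H}$ trees, so by Lemma~\ref{lem:hedge} the regret of
$\bar P$ to each tree strategy is at most $5H/\lambda$. Lemma~\ref{lem:tree}
applies with $H_k=3(k+1)H$, which gives $\Gamma\le10H/\lambda$. Hence
\begin{equation}\label{eq:chain}
J_t(f)-J_t(\bar P)\le\frac{15H}\lambda+\sum_{k\ge1}\lambda_k[f_{k+1}-f_k]_t .
\end{equation}

We show that $O^k$ pays for the $k$th term. Let $B=A_{k+1}$. The term is at most
$\int\lambda_kh_B^2(Z)\,dV$. We have $h_B\le2$ and
$\int h_B\,d\nu_\omega\le2r^{2kd}$. By Markov's inequality at most $nr^k$ legs
fail to be good. Together they contribute at most
$4\lambda_kTr^k=\lambda T(4r)^k$. For a good leg,
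\[
\|\lambda_kh_B^2\one_{Q_j}\|_d\le
\lambda_k\big(2^{2d-1}\cdot2r^{kd}\,(3s)^d\big)^{1/d}=\kappa\rho_k .
\]
By Lemma~\ref{lem:occ} the good legs contribute at most
$G_t(O^{\omega,B})+\rho_k(ns+S_t)$. The number of strategies combined by $O^k$ is
at most
\[
\exp\big(2H+\tfrac32(k+1)(k+2)H\big)\le\exp\big(2(k+2)^2H\big).
\]
So Lemma~\ref{lem:hedge} gives
\[
\lambda_k[f_{k+1}-f_k]_t\le G_t(O^k)+\lambda T(4r)^k
+\rho_k\big(ns+S_t+2(k+2)\sqrt{TH}\big).
\]
Sum over $k$ and use~(\ref{eq:params}) and~(\ref{eq:rho}):
\begin{equation}\label{eq:paid}
\sum_{k\ge1}\lambda_k[f_{k+1}-f_k]_t\le
G_t\Big(\sum_{k\ge1}O^k\Big)+\frac{3H}\lambda+\frac\eps2S_t .
\end{equation}

On each leg, $O^0$ gains at least $\eps/2$ times the $\ell_\infty$ displacement
of $X$, less $(\eps/2)\sqrt{2(T/n)\ln2d}$. Since $n\ln2d\le H$,
\begin{equation}\label{eq:exit}
G_t(O^0)\ge\frac\eps2\big(m_ts-S_t-\sqrt{2TH}\big)
\ge\Big(\frac{50\,m_t}n-1\Big)\frac H\lambda-\frac\eps2S_t .
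\end{equation}

Put $O=P-\bar P$. We have $G(P)=G(\bar P)+G(O)$. If $J=L$, expanding the
quadratic term gives $L_t(P)\ge L_t(\bar P)+G_t(O)-2\eps V_t$, and
$2\eps V_t\le2\le H/\lambda$. Combining this with~(\ref{eq:chain}),
(\ref{eq:paid}) and~(\ref{eq:exit}) proves the lemma.
\end{proof}

The main theorem follows by adding up the epochs.

\begin{theorem}\label{thm:main}
Let $\F$ have dimension at most $D$, let $\eta\in(0,1]$, and put
$K=2d/(\kappa\eta)$. Let $P^G$ and $P^L$ be the two versions of ChainHedge. Both
have leverage $\eta$. For every It\^o process that satisfies~(\ref{eq:nondeg})
and every $f\in\F$, with probability one, for all $t$,
\begin{align*}
G_t(f)-G_t(P^G)&\le C\sqrt{dD\,V_t\ln K}+\eta S_t,\\
L_t(f)-L_t(P^L)&\le C\,dD\ln(K+V_t)+\eta S_t .
\end{align*}
For rules of the current prices, $S_t=0$.
\end{theorem}

\begin{proof}
We have $\eps\le\eta$ in every phase. So the leverage is $\eta$, and the terms
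$\eps S$ of Lemma~\ref{lem:epoch} add up to at most $\eta S_t$. We leave these
terms out from now on.

By continuity, a phase has finitely many epochs in any bounded time interval. An
epoch with at least $n/2$ exits has nonpositive regret. Any other completed epoch
increases $V$ by more than $T/2$, so a phase contains at most one of those.
Counting also the unfinished epoch, the regret in a phase is at most
$40H/\lambda$. Note that $H\le C\,dD\ln(2d/(\kappa\eps))$.

For $J=G$, the value of $H$ is the same in all phases, and the total regret is at
most
\[
\sum_{j:\,2^j<V_t}40\sqrt{2^jH}\le C\sqrt{dD\,V_t\ln K}.
\]
For $J=L$, phase $j$ contributes at most $C\,dD\ln T_j$. These terms double from
one phase to the next, and the current phase has $T_j\le\max(K,V_t^2)$.
\end{proof}

The bounds hold simultaneously for any countable set of rules. Hence they hold
for the essential supremum over $\F$. This is what we mean by the best rule,
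since each stochastic integral is defined only up to a null set.

The strategy $\bar P$ always lies in the closed convex hull of the portfolios
that the rules currently recommend. So if every rule keeps weight at least $\eta$
on each instrument and on the numeraire, then ChainHedge is itself long-only.

\section{Lower bounds}

In this section $Z=X$. Both lower bounds use a drift that holds the price in a
small region while one bit of the best rule is decided.

A \emph{trap} is an interval of length $s$ with the following diffusion on it.
Let $\psi$ vanish at the endpoints, rise linearly to 1 over a length $s/(4d)$ at
each end, and equal 1 on the remaining \emph{core}. The diffusion is the
stationary solution of
\[
dY=\sigma^2\,\frac{\psi'(Y)}{\psi(Y)}\,dt+\sigma\,dW .
\]
Near an endpoint it behaves as a three-dimensional Bessel process, so it never
leaves the interval. Its density is proportional to $\psi^2$, and
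$s/2\le\int\psi^2\le s$. It is therefore outside the core with probability at
most $1/(3d)$, and its expected absolute drift is at most $2\sigma^2/s$.

Our markets have a constant diagonal covariance with $v=a_{11}=1$. They proceed
in \emph{rounds} of duration $1/(2m)$, during which some of the coordinates are
held in traps, independently of each other. Between rounds these coordinates are
\emph{moved} to a fresh stationary sample in the next traps, by a Brownian bridge
of duration $h$. The expected integral of $|b|_\infty$ over a move is at most its
$\ell_\infty$ length plus $o(1)$ as $h\to0$.

At the end, a rule $f^*$ is selected from a finite set. It will have the property
that $f^*(X_t)$ maximizes $p\cdot b(t)$ over $\Delta$ throughout the rounds. A
strategy $P$ with leverage $\eta\le1$ then satisfies
$(P-f^*)\cdot b\le\eta|b|_\infty$ in the rounds and
$(P-f^*)\cdot b\le3|b|_\infty$ in the moves. The martingale part of $G(P)$ has
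mean zero, and that of $G(f^*)$ during the moves has mean $o(1)$. Thus
\begin{equation}\label{eq:lower}
\E\big[G(f^*)-G(P)\big]\ge
\E M^*-\eta\,\E\!\int_{\rm rounds}\!|b|_\infty-3\,\E\ell-o(1),
\end{equation}
where $M^*$ is the martingale gain of $f^*$ in the rounds and $\ell$ is the total
length of the moves.

We also need a moment bound. Let $\xi=\int\varphi\,dW^1$ over one round, where
$\varphi$ is predictable, $|\varphi|\le1$ and $\E\varphi_t^2\ge1/6$. Then
$\E\xi^2\ge1/(12m)$ and $\E\xi^4\le3/(2m)^2$. By H\"older's inequality,
\begin{equation}\label{eq:bit}
\E\xi^+=\tfrac12\E|\xi|\ge\frac{(\E\xi^2)^{3/2}}{2(\E\xi^4)^{1/2}}
\ge\frac c{\sqrt m}.
\end{equation}

\begin{theorem}\label{thm:threshold}
Let $d=1$ and consider the rules $f_y(x)=\one\{x<y\}$. For every $T>0$ and every
integer $m\ge1$ there are a market with unit volatility and a time $t\le T$ at
which every strategy with leverage $\eta\in[0,1]$ has expected $G$-regret to the
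best rule at least
\[
\sqrt T\,\big(c\sqrt m-4-\eta3^m\big).
\]
In particular, no long-only strategy has a finite regret bound on $[0,T]$ that
holds in all such markets, either for $G$ or for $L$.
\end{theorem}

\begin{proof}
By Brownian scaling take $T=1$. In round $k=1,\dots,m$ use the trap whose core is
an interval $I_k$ of length $3^{-k}$. The round produces a bit $\beta_k$. The
interval $I_{k+1}$ is the left third of $I_k$ if $\beta_k=0$ and the right third
if $\beta_k=1$. Let $y$ be the midpoint of $I_{m+1}$ and let $f^*=f_y$. As $y$
lies in every core, $f^*=1$ when the drift of a trap is positive and $f^*=0$ when
it is negative.

The bit $\beta_k$ will depend only on the path in round $k$, measured from the
left end of $I_k$. It is then independent of the earlier rounds. We define the
bits backwards from $k=m$. Given the definitions of the later bits, let
$\varphi_i(x)$ be the probability that $x<y$ when $\beta_k$ is set to $i$, with
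$x$ and $y$ measured from the left end of $I_k$. The difference
$\varphi_1-\varphi_0$ lies in $[0,1]$. It equals 1 on the middle third of $I_k$,
which has stationary probability at least $1/6$. Put
$\xi=\int(\varphi_1-\varphi_0)(X)\,dW$ over the round, and $\beta_k=\one\{\xi>0\}$.

Averaging over the later bits, the expected martingale gain of $f^*$ in round $k$
is
\[
\E\Big[\int\varphi_0(X)\,dW+\beta_k\xi\Big]=\E\xi^+ .
\]
By~(\ref{eq:bit}), $\E M^*\ge c\sqrt m$. The expected absolute drift in round $k$
is at most $3^k$. The traps are nested, so $\ell\le\sum_k2\cdot3^{-k}\le1$.
Now~(\ref{eq:lower}) with small $h$ gives the bound.

For a rule $f$ we have $L(f)\ge G(f)$, and for $|P|_1\le2$ we have
$L(P)\le G(P)+V$. Hence
\begin{equation}\label{eq:LG}
L_t(f)-L_t(P)\ge G_t(f)-G_t(P)-V_t .
\end{equation}
The last claim follows on taking $\eta=0$ and $m\to\infty$.
\end{proof}

Take $m=\lfloor\log_3(1/\eta)\rfloor$ and compare with Theorem~\ref{thm:main}.
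For small $\eta>0$, the minimax $G$-regret to threshold rules is of order
$\sqrt{T\ln(1/\eta)}$. The last theorem shows that the dependence on $d$, $D$ and
$\kappa$ is also correct.

\begin{theorem}\label{thm:lower}
There are absolute constants $c$ and $C$ with the following property. Let $d$ and
$D$ be positive integers and let $\kappa,\eta\in(0,1]$, with $\kappa=1$ if $d=1$.
Suppose that $\kappa\eta\le(2d)^{-C}$, and put $\Lambda=dD\ln(1/(\kappa\eta))$.
For every $T>0$ there are a finite class $\F$ of dimension at most $D$, a market
satisfying~(\ref{eq:nondeg}), and a time $t$ with $V_t\le T$, such that every
strategy with leverage $\eta$ has
\[
\E\Big[\max_{f\in\F}G_t(f)-G_t(P)\Big]\ge c\sqrt{\Lambda T}.
\]
If $T\ge\Lambda$, the same statement holds for $L$ with the lower bound
$c\Lambda$.
\end{theorem}

\begin{proof}
By scaling take $T=D$. If $\eta\le\kappa$, we trap all $d$ coordinates, with
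$\sigma^2=1$. If $\eta>\kappa$, then $d\ge2$. In that case the first coordinate
is a standard Brownian motion and we trap the others, with $\sigma^2=\kappa$. In
both cases~(\ref{eq:nondeg}) holds, the number $d'$ of trapped coordinates is at
least $d/2$, and $\mu=\eta\sigma^2$ satisfies
$\kappa\eta\le\mu\le\sqrt{\kappa\eta}$. Put
\[
s=d\mu,\qquad k=\big\lfloor\tfrac12\log_2(1/\mu)\big\rfloor,\qquad m=kd' .
\]

In the space of the trapped coordinates, place $D$ adjacent cubes of side $2^ks$
in a row. Divide each into $2^m$ numbered cells of side $s$. Each cell is a
product of traps, and its core is the product of their cores. This defines a
drift field $b(x)$ on the cells, which vanishes on the cores.

For $\theta\in\{0,\dots,2^m-1\}^D$ define the rule $f_\theta$ as follows. On the
core of cell $j$ of cube $i$ it equals $\one\{j\le\theta_i\}e_1$. On the rest of
the cells it equals a fixed Borel maximizer of $p\cdot b(x)$ over $\Delta$.
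Elsewhere it is zero.

This class has dimension at most $D$. Indeed, given $\nu$, the distance between
two rules is $\sum_i|F_i(\theta_i)-F_i(\theta_i')|$, where $F_i(j)$ is the mass
of the first $j$ cores of cube $i$. Cutting the range of each $F_i$ into
$\lceil1/\delta\rceil\le2/\delta$ equal parts gives the required cover.

The market visits the cubes in order. In cube $i$ it uses $m$ rounds to perform a
binary search for $\theta_i$. To decide whether $j\le\theta_i$, it spends a round
in cell $j$ and answers yes if
\[
\xi=\int\one\{X\in\text{core}\}\,dW^1>0 .
\]
Every sequence of answers is consistent with one $\theta$, and we take
$f^*=f_\theta$. For small $h$ the total time is at most $D$.

The martingale gain of $f^*$ in a round is $\xi^+$ plus a term of mean zero that
is common to all rules. The core has stationary probability at least $2/3$. So
by~(\ref{eq:bit}) each cube contributes at least $c\sqrt m$ to $\E M^*$. Its
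contribution to the drift term in~(\ref{eq:lower}) is at most
$\eta d\sigma^2/s=1$. Its contribution to $3\ell$ is at most
$6m2^ks\le6kd^2\sqrt\mu$, which is at most 1 when $C$ is large. The expected
regret is therefore at least $D(c\sqrt m-3)$. We have
$m\ge c\,d\ln(1/(\kappa\eta))$, and $m$ is large when $C$ is. This proves the
first claim.

For the second, let $c\le1$ be the constant of the first claim. Apply that claim
with horizon $c^2\Lambda/4\le T$. By~(\ref{eq:LG}) the expected $L$-regret is at
least $c^2\Lambda/4$.
\end{proof}

Under the hypothesis of Theorem~\ref{thm:lower}, $\ln K$ is comparable to
$\ln(1/(\kappa\eta))$. So for rules of the current prices, the worst minimax
$G$-regret over classes of dimension $D$, up to accumulated variance $T$, is
\[
\Theta\Big(\sqrt{dD\,T\ln\tfrac1{\kappa\eta}}\Big),
\]
with absolute constants. Under the same hypothesis, the bound for log wealth is
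tight when $\Lambda\le T\le1/(\kappa\eta)$. We have not determined the best
coefficient of $\ln T$ for longer horizons.

\end{document}
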